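# Universality of Nearest-Neighbor Ratios Along Chaotic Trajectories, in Logarithmic Average and Without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension estimators such as TwoNN and L2N2 are built from ratios of nearest-neighbor distances. Their theory treats the data as locally Poisson, whereas the data often come from a single trajectory. We prove that, after logarithmic averaging over the sample size, bounded, continuous, local, scale-invariant statistics do not distinguish a stationary trajectory from an independent sample with the same marginal law. We assume that the marginal has positive dimension, that very quick returns are rare, and that the past reveals a vanishing fraction of the digits of the present. No mixing is assumed. The result covers every ergodic hyperbolic measure of positive entropy of a $C^{1+\alpha}$ diffeomorphism of a compact manifold, observed through a bi-Lipschitz map. If the marginal also has a density on a $C^1$ manifold, the median form of L2N2 converges in probability to the dimension along a set of sample sizes of logarithmic density one. An example shows that the exceptional sample sizes cannot be removed, and that the averaged result fails for distances normalized by the sample size.

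## I. Introduction

The *intrinsic dimensionality* (ID) of a data set is often read off from the distances $R_1\le R_2\le\cdots$ between a point and its nearest neighbors [1]–[3]. Ong, Bobrowski, Reinert and Skraba [1] proved that their L2N2 estimator, based on $-\log\log(R_k/R_j)$, is *universal*: for independent points on a $C^1$ manifold, with density bounded above and below, its limit does not depend on the density. The reason is that the sample looks locally like a Poisson process, and a ratio of distances does not see the rate of that process.

Much of the data to which such estimators are applied is not independent. Dimension estimation has long been used on orbits of chaotic systems [4], and it is now used on molecular dynamics trajectories [5]. A general chaotic orbit satisfies no mixing estimate, and its local statistics need not be Poisson.

In this paper we show that universality extends from the choice of density to the mechanism that generates the sample. For a large class of stationary processes, and at most scales, the trajectory looks locally like an independent sample *of the wrong size*. This effective size is random, and it can differ from the true size by an unbounded factor. For a scale-invariant statistic the discrepancy disappears on logarithmic averaging.

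### A. Related Work

For independent samples, Penrose and Yukich [6] proved limit theorems for local statistics on manifolds. Bobrowski and Skraba [7] identified scale invariance as a general source of universality, and Lim, Bobrowski and Skraba [8] extended this to triangulated singular spaces. These works vary the distribution and keep the points independent.

For dependent data, Gao, Hou and Lin [9] study nearest-neighbor radii under mixing conditions. In dynamics, Poisson laws for visits to small balls have been derived from quantitative mixing or from tower structures [10], [11]. Recurrence exponents have been identified with the dimension for equilibrium states and rapidly mixing systems [12], [13]. An exponent determines a distance only up to a factor $n^{o(1)}$, so it says nothing about $R_k/R_j$ for fixed $k$. A Poisson law would determine this ratio, but it can fail: Downarowicz and Lacroix [14] constructed positive-entropy processes in which the occurrences of long blocks cluster strongly.

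The paper [14] is also the closest to our method. It shows that the symbols following successive occurrences of a long block are nearly independent. Lemma III.4 is a geometric version of that idea, proved with the chain rule across scales, as in the method of local entropy averages [15]. The use of entropy to control recurrence goes back to Ornstein and Weiss [16]. The main additional ingredient is Lemma III.5: at most scales, the visits to a small set also arrive at a nearly constant, though random, rate.

### B. Context and Contributions

Our results concern the *admissible* processes and the bounded *scores* defined in Section II. The number of neighbors is fixed throughout.

- For any admissible process, including those with fractal marginals, a score computed from one trajectory has the same logarithmic average as it would have with independent neighbors (Theorem III.1).
- If the marginal has a density on a $C^1$ manifold, the empirical law of the L2N2 values converges to the universal law along a set of sample sizes of logarithmic density one (Theorem III.2).
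- Every ergodic hyperbolic measure of positive entropy of a $C^{1+\alpha}$ diffeomorphism of a compact manifold, observed through a bi-Lipschitz map, gives an admissible process (Theorem IV.1).
- For admissible processes, the exceptional sample sizes cannot be removed, and statistics normalized by the sample size need not be universal even on average (Theorem IV.2).

Section II gives the definitions, and Section III proves universality. Section IV treats chaotic systems and the counterexample, and Section V discusses the scope of the results. A geometric construction is deferred to the Appendix.

## II. NN-Ratio Statistics Along a Trajectory

Let $\mathcal X\subset\mathbb R^D$ be finite, with repetitions allowed. For $x\in\mathcal X$, let $R_i(x,\mathcal X)$ be the $i$th smallest distance from $x$ to the other members. For $k>j\ge1$, the L2N2 value of $x$ is
$$L_{k,j}(x,\mathcal X)=-\log\log\frac{R_k(x,\mathcal X)}{R_j(x,\mathcal X)}\in[-\infty,\infty].$$
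We set $R_j/R_k=0$ if $R_k$ is zero or undefined.

A **score** of order $k$ is a Borel function $\xi(x,\mathcal X)\in[0,1]$ with two properties.

**(S1) Locality.** Deleting a member $y$ does not change $\xi(x,\mathcal X)$ if at least $k$ members other than $x$ and $y$ lie within distance $|y-x|$ of $x$.

**(S2) Continuity and scale invariance.** For each $\eta>0$ there is $\delta>0$ such that $\xi$ changes by at most $\eta$ under any bijection that multiplies all pairwise distances by factors in some interval $[a,(1+\delta)a]$, $a>0$.

The main examples are $F(R_j/R_k)$ with $F:[0,1]\to[0,1]$ continuous. We write $\bar\xi(\mathcal X)$ for the average of $\xi(x,\mathcal X)$ over $x\in\mathcal X$.

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process in $\mathbb R^D$ with marginal law $\mu$, and let $\mathcal X_n=\{X_1,\dots,X_n\}$. Let $X_1',X_2',\dots$ be independent with law $\mu$, and let $\mathcal X_n'=\{X_1',\dots,X_n'\}$. The expected score of $x$ with independent neighbors is
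$$\psi(x,n)=\mathbb E\,\xi(x,\{x\}\cup\mathcal X'_{n-1}).$$
For real $v\ge 1$ we put $\psi(x,v)=\psi(x,\lceil v\rceil)$.

By (S1), a score is determined by $x$ and its $k$ nearest neighbors, however ties are broken. Break them at random. By exchangeability, for any $\mu$ and any integers $n<n'$,
$$|\psi(x,n)-\psi(x,n')|\le k\,\frac{n'-n}{n'-1}.\tag{2.1}$$

We also use Stone's cone argument [17]. Cover $\mathbb R^D$ by $\gamma_D$ cones with apex $y$ and angular diameter at most $\pi/3$. In each cone, only the $k$ points closest to $y$ can be affected by deleting $y$. Hence
$$\text{replacing one point changes }\textstyle\sum_x\xi(x,\mathcal X)\text{ by at most }2k\gamma_D+1.\tag{2.2}$$

Below, $I$ and $H$ denote mutual information and entropy, in bits.

**Definition.** The process is **admissible** if, for each integer $S\ge1$, there are an integer $g_S\ge1$ and a process $(Y^S_t)$ in $\mathbb R^D$, jointly stationary with $(X_t)$, such that the following hold.

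**(A1) Positive dimension.** For some $d_0>0$, we have $\liminf_{r\to0}\log\mu(B_r(x))/\log r\ge d_0$ for $\mu$-a.e. $x$.

**(A2) Unpredictable digits.** As $S\to\infty$,
$$\mathbb P(|Y_0^S-X_0|>2^{-S})\to0,\qquad I\big(Y_0^S;(Y_t^S)_{t\le-g_S}\big)=o(S).$$

**(A3) No quick returns.** For each $\epsilon>0$, as $S\to\infty$,
$$\mathbb P\big(|X_t-X_0|\le2^{-\epsilon S}\text{ for some }1\le t\le g_S\big)\to0.$$

One should think of $Y^S$ as a measurement of $X$ to $S$ binary digits. The information in (A2) may tend to infinity, and ergodicity is not required.

## III. Theoretical Analysis

Write
$$\operatorname{Lav}_N a_n=\frac1{w_N}\sum_{n=1}^N\frac{a_n}{n},\qquad w_N=\sum_{n=1}^N\frac1n.$$
The logarithmic density of a set of integers is the limit of $\operatorname{Lav}_N$ applied to its indicator. From one trajectory of length $N$, compute
$$A_N=\operatorname{Lav}_N\ \frac1{N-n+1}\sum_{a=0}^{N-n}\bar\xi(\{X_{a+1},\dots,X_{a+n}\}).$$
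Its counterpart for a center $x$ with independent neighbors is $\Psi_N(x)=\operatorname{Lav}_N\psi(x,n)$.

**Theorem III.1.** *For every admissible process and every score,*
$$\mathbb E\,\Big|A_N-\frac1N\sum_{t=1}^N\Psi_N(X_t)\Big|\longrightarrow0.\tag{3.1}$$
*In particular,*
$$\operatorname{Lav}_N\big(\mathbb E\,\bar\xi(\mathcal X_n)-\mathbb E\,\bar\xi(\mathcal X_n')\big)\longrightarrow0.\tag{3.2}$$
*If the process is also ergodic and $\Psi_N\to\Psi$ in $\mu$-measure, then $A_N\to\int\Psi\,d\mu$ in $L^1$.*

**Theorem III.2.** *Let $(X_t)$ be admissible.*

*(a) If $\psi(\cdot,n)$ converges in $\mu$-measure to a constant $\psi_\infty$, then $\operatorname{Lav}_N\mathbb E|\bar\xi(\mathcal X_n)-\psi_\infty|\to0$.*

*(b) Suppose that $\mu$ has a density on a $d$-dimensional $C^1$ submanifold, and fix $k>j\ge1$. Along a set of sample sizes of logarithmic density one, the empirical distribution function of $\{L_{k,j}(X_t,\mathcal X_n)\}_{t\le n}$ converges uniformly, in probability, to that of*
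$$\log d-\log\log(1/U),\qquad U\sim\mathrm{Beta}(j,k-j).$$
*In particular, along such a set,*
$$(\log2)\exp\big(\operatorname{median}_{t\le n}L_{2,1}(X_t,\mathcal X_n)\big)\xrightarrow{P}d.$$

**Remark.** (1) Theorem III.1 does not require the statistic to converge for independent samples. This matters on fractal attractors, where local dimension estimates can oscillate with the scale [18].

(2) The density in Theorem III.2(b) need not be bounded above or below.

The proof has four steps. We write $\operatorname{Av}a_\ell=M^{-1}\sum_{\ell=1}^Ma_\ell$ for an average over $M$ levels. The last three lemmas assume that the process is admissible.

**Step 1:** Divide space into cells of equal mass that respect distances.

**Lemma III.3.** *Under (A1), there is a Borel set $\Omega$ with $\mu(\Omega)=1$, and there are nested partitions of $\Omega$, the one at level $\ell\geq 0$ having $2^\ell$ cells of mass $2^{-\ell}$, with the following properties. Here $C_\ell(x)$ is the level-$\ell$ cell containing $x$.*

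*(a) For some integer $c\ge1$, with $\mu$-probability tending to one as $\ell\to\infty$,*
$$\Omega\cap B_{2^{-c\ell}}(x)\subset C_\ell(x)\subset B_{2^{-\ell/c}}(x).$$

*(b) Call $x$ $(\ell,h,A)$-padded if*
$$\operatorname{dist}\big(C_{\ell+h}(x),\Omega\setminus C_\ell(x)\big)>A\operatorname{diam}C_{\ell+h}(x).$$
*For all $A\ge1$ and $\epsilon>0$ there is $h$ such that $\operatorname{Av}\mu\{x\text{ is not }(\ell,h,A)\text{-padded}\}\le\epsilon$ for all large $M$.*

Write $C_\ell=C_\ell(X_0)$. Let $\cdots<\tau^\ell_{-1}<\tau_0^\ell=0<\tau_1^\ell<\cdots$ be the times at which the process visits $C_\ell$, and put $Z_i^\ell=X_{\tau_i^\ell}$.

We use two standard facts about induced maps. First, moving the time origin to $\tau_i^\ell$ preserves $\mathbb P$ and fixes $C_\ell$. We call this *return invariance*. Second, if $\sigma$ is the time shift, $C$ is a level-$\ell$ cell and $G\ge0$, then Kac's formula gives
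$$\mathbb E\Big[\mathbf 1\{X_0\in C\}\sum_{0\le t<\tau_1^\ell}G\circ\sigma^t\Big]\le\mathbb EG.\tag{3.3}$$
In particular, $\mathbb E|\tau_i^\ell|\le|i|2^\ell$.

**Step 2:** Show that at most levels the positions of successive visits are nearly independent.

**Lemma III.4.** *Fix $K,m\ge1$. Choose a level-$\ell$ cell $C$ uniformly, and then independent points $Z_i'$, $|i|\le K$, from $\mu(\cdot\mid C)$. Let $\Delta_\ell$ be the total variation distance between the laws of $(C_{\ell+m}(Z_i^\ell))_{|i|\le K}$ and $(C_{\ell+m}(Z_i'))_{|i|\le K}$. Then $\operatorname{Av}\Delta_\ell\to0$ as $M\to\infty$.*

**Step 3:** Show that at most levels the visits arrive at a steady rate.

**Lemma III.5.** *For all $\epsilon>0$ and $b_0$ there is $b_1$ such that, for every large $M$, some integer $b\in[b_0,b_1]$ satisfies*
$$\operatorname{Av}\mathbb E\big(1-2\tau_b^\ell/\tau_{2b}^\ell\big)^2\le\epsilon.$$

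**Step 4:** Combine positions and times. A *window* is a finite interval $W$ of integers, and $\#_W(C)$ is the number of $t\in W$ with $X_t\in C$.

**Lemma III.6.** *Fix a score of order $k$ and $0<\eta<1/20$. There is $K_1$ such that, for every large $M$, some integer $K\in[1/\eta,K_1]$ has the following property. Put $T_\ell=\tau_K^\ell$, and call the level $\ell$ good if (G1)–(G4) hold.*

*(G1) For $\ell'\in\{\ell-1,\ell\}$ and every window $W\ni0$ with $|W|\le3T_{\ell'}$,*
$$\big|\#_W(C_{\ell'})-K|W|/T_{\ell'}\big|\le\eta K.$$

*(G2) $|T_\ell/T_{\ell-1}-2|\le\eta$.*

*(G3) For every integer interval $J\ni0$ with $K/2\le|J|\le K$, at least $k$ of the points $Z_i^\ell$, $i\in J\setminus\{0\}$, are closer to $X_0$ than is any point of $\Omega\setminus C_\ell$.*

*(G4) For every such $J$, with $Z^\ell_J=\{Z_i^\ell\}_{i\in J}$,*
$$\Big|\frac1{|J|}\sum_{i\in J}\big[\xi(Z_i^\ell,Z^\ell_J)-\psi(Z_i^\ell,2^\ell|J|)\big]\Big|\le\eta.$$

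*Then $\operatorname{Av}\mathbb P(\ell\text{ is not good})\le\eta$.*

### A. Proofs

**Proof of Theorem III.1.** Fix $\eta\in(0,1/20)$. All estimates hold for large $N$, with implied constants depending only on $k$. Take $M=\lfloor(1-\eta)\log_2N\rfloor$, and take $K$ from Lemma III.6. Add the requirement $T_\ell\le N$ to the definition of a good level. For $\ell\le M$ it fails with probability at most $K_12^M/N\to0$.

*Effective sample sizes.* Given a window $W$ and $t\in W$, let $\lambda$ be the least level with $\#_W(C_\lambda(X_t))\le K$. The *class* of $t$ is the set of times in $W$ at which this cell is visited. Define
$$\theta(t,W)=2^\lambda\,\#_W(C_\lambda(X_t)).$$
If no such level exists, let the class be $\{t\}$ and put $\theta=1$. The classes partition $W$, and $\theta$ is constant on each class. Set
$$\tilde\xi(W)=\frac1{|W|}\sum_{t\in W}\psi(X_t,\theta(t,W)).$$

*Most sample sizes correspond to good levels.* For each good $\ell\le M$, let
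$$\mathcal N_\ell=\{n:\ (\tfrac12+2\eta)T_\ell\le n\le(1-2\eta)T_\ell\}.$$
Call $n$ *covered* if it lies in one of these random sets. If $W\ni0$ and $|W|\in\mathcal N_\ell$, then (G1) and (G2) give
$$K/2\le\#_W(C_\ell)\le K,\qquad \#_W(C_{\ell-1})\ge K\big[(\tfrac12+2\eta)(2-\eta)-\eta\big]>K.$$
So for $t=0$ we have $\lambda=\ell$. In particular, the sets $\mathcal N_\ell$ are disjoint.

Each $\mathcal N_\ell$ lies in $[1,N]$. Since $T_\ell\ge K\geq 1/\eta$, it satisfies $\sum_{n\in\mathcal N_\ell}1/n=\log2+O(\eta)$. The expected number of good levels is $(1-O(\eta))\log_2N$. Therefore
$$\operatorname{Lav}_N\mathbb P(n\text{ is not covered})=O(\eta).\tag{3.4}$$

*Replacing the scores.* Let $\xi^*_t$ be the score of $X_t$ computed from the points of its class only. Summing class by class bounds $|\bar\xi(\mathcal X_n)-\tilde\xi([1,n])|$ by the average over $t\in[1,n]$ of
$$|\xi(X_t,\mathcal X_n)-\xi_t^*|+\big|\text{mean of }\xi^*_{u}-\psi(X_u,\theta)\text{ over }u\text{ in the class of }t\big|.$$
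By stationarity, the expectation of this average equals that of the same expression at $t=0$, for a window chosen uniformly among the $n$ windows of length $n$ containing $0$.

Suppose that $n\in\mathcal N_\ell$. The class of $0$ is then $\{\tau_i^\ell\}_{i\in J}$ for an interval $J$ as in (G3), and $\theta=2^\ell|J|$. The first term vanishes by (G3) and (S1). The second is at most $\eta$ by (G4). With (3.4), this gives
$$\operatorname{Lav}_N\mathbb E\big|\bar\xi(\mathcal X_n)-\tilde\xi([1,n])\big|=O(\eta).\tag{3.5}$$

*Removing the effective sample size.* Let $\chi$ be either $\psi$ or $|\psi-a|$, for a constant $a\in[0,1]$. In both cases $\chi$ satisfies (2.1). Put
$$\chi^*(t,n)=\frac1n\sum_{W\ni t,\ |W|=n}\chi(X_t,\theta(t,W)).$$
For $n\in\mathcal N_\ell$, (G1) gives $\theta(0,W)=2^\ell K(n/T_\ell+O(\eta))$ for every window in this sum. By (2.1),
$$\sum_{n\in\mathcal N_\ell}\frac{\chi^*(0,n)}n=\sum_{n\in\mathcal N_\ell}\frac{\chi(X_0,2^\ell Kn/T_\ell)}n+O(\eta)=\int_{2^{\ell-1}K}^{2^\ell K}\chi(X_0,v)\frac{dv}v+O(\eta).$$
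The random time $T_\ell$ has dropped out.

Now sum over the good levels. The missing levels and the uncovered $n$ contribute $O(\eta w_N)$ in expectation. The integral over $[K,2^MK]$ differs from $\sum_{n\le N}\chi(X_0,n)/n$ by $O(\eta w_N)$. Hence
$$\mathbb E\big|\operatorname{Lav}_N\chi^*(0,n)-\operatorname{Lav}_N\chi(X_0,n)\big|=O(\eta).\tag{3.6}$$

*Conclusion.* By (3.5) and stationarity, replacing $\bar\xi$ by $\tilde\xi$ in $A_N$ costs $O(\eta)$ in $L^1$. For fixed $n$, the resulting term is the average of $\psi(X_t,\theta(t,W))$ over the pairs $t\in W\subset[1,N]$ with $|W|=n$.

Averaging instead over all pairs with $t\in W\cap[1,N]$ and $|W|=n$ changes this term by at most $n/N$, and $\operatorname{Lav}_N(n/N)=1/w_N\to0$. The new average is $N^{-1}\sum_{t\le N}\psi^*(t,n)$. Applying (3.6) at each $t$ bounds the left side of (3.1) by $O(\eta)$. Since $\eta$ is arbitrary, (3.1) follows.

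Taking expectations gives (3.2). The last assertion follows from $\|\Psi_N-\Psi\|_{L^1(\mu)}\to0$ and the ergodic theorem. ∎

**Proof of Theorem III.2.** For (a), take $\chi=|\psi-\psi_\infty|$. By stationarity, $\mathbb E|\tilde\xi([1,n])-\psi_\infty|\le\mathbb E\chi^*(0,n)$. Then (3.5) and (3.6) give
$$\operatorname{Lav}_N\mathbb E|\bar\xi(\mathcal X_n)-\psi_\infty|\le O(\eta)+\operatorname{Lav}_N\int|\psi(x,n)-\psi_\infty|\,d\mu(x),$$
and the last term tends to zero.

For (b), Lebesgue differentiation gives $\mu(B_r(x))\sim a(x)r^d$ for a.e. $x$, with $0<a(x)<\infty$. For independent neighbors of such an $x$, the vector $(na(x)R_i^d)_{i\le k}$ converges in law to the first $k$ arrivals of a unit Poisson process. So $R_j/R_k$ converges in law to $U^{1/d}$, and (a) applies to every score $F(R_j/R_k)$.

Let $\kappa_n$ be the uniform distance between the empirical distribution function of $R_j/R_k$ and the distribution function of $U^{1/d}$. The latter is continuous. Hence, for each $\epsilon>0$, finitely many continuous test functions $F$ control $\kappa_n$ up to an error $\epsilon$. It follows that $\operatorname{Lav}_N\mathbb E\kappa_n\to0$. By the usual diagonal argument, $\mathbb E\kappa_n\to0$ along a set of logarithmic density one.

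Finally, $L_{k,j}$ is an increasing function of $R_j/R_k$, and for $(k,j)=(2,1)$ the limiting median is $\log d-\log\log2$. ∎

**Proof of Lemma III.4.** Take $S=2cM+2$ and $g=g_S$, and let $\mathcal G=\sigma(Y_t^S:t\le-g)$. Let $\widehat C_t$ be the level-$2M$ cell nearest to $Y_t^S$, with ties broken in a fixed order. Call the time $t$ *misread* if $\widehat C_t\ne C_{2M}(X_t)$. By (A2) and Lemma III.3(a), the probability $\delta_M$ that a given time is misread tends to zero.

Fano's inequality and (A2) give
$$I(C_{2M};\mathcal G)\le I(Y_0^S;\mathcal G)+H(C_{2M}\mid Y_0^S)\le o(M)+1+2M\delta_M=o(M).$$
Since $H(C_{2M})=2M$, the chain rule gives
$$\sum_{\ell=0}^{2M-1}\big[1-H(C_{\ell+1}\mid C_\ell,\mathcal G)\big]=o(M),$$
and each term is nonnegative. Thus $\operatorname{Av}[m-H(C_{\ell+m}\mid C_\ell,\mathcal G)]\to0$.

Let $\beta_\ell$ be the expected total variation distance between the conditional law of $C_{\ell+m}$ given $(C_\ell,\mathcal G)$ and the uniform law on the subcells of $C_\ell$. By Pinsker's inequality, $\operatorname{Av}\beta_\ell\to0$.

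Next we reconstruct the previous visits from $(C_\ell,\mathcal G)$. Scan $t=-g,-g-1,\dots$ for times with $\widehat C_t\subset C_\ell$. For the first $2K$ such times, record the level-$(\ell+m)$ cell containing $\widehat C_t$. This list equals $(C_{\ell+m}(Z^\ell_{-i}))_{i=1}^{2K}$ unless one of the following occurs.

- One of $\tau^\ell_{-1},\dots,\tau^\ell_{-2K}$ is misread. By return invariance, this has probability at most $2K\delta_M$.
- Some misread $t\in[\tau^\ell_{-2K},0)$ has $\widehat C_t\subset C_\ell$. Apply (3.3) with $G=\mathbf 1\{0\text{ is misread},\ \widehat C_0\subset C\}$ and sum over $C$. By return invariance, the probability is again at most $2K\delta_M$.
- $\tau^\ell_{-1}>-g$. This has probability $\mathbb P(\tau_1^\ell<g)$. For each $\epsilon>0$, it tends to zero uniformly in $\ell\ge\epsilon M$, by Lemma III.3(a) and (A3).

Consider the joint law of $C_\ell$ and the subcells of $Z^\ell_{-2K},\dots,Z^\ell_0$. Replacing the last subcell by a fresh uniform subcell of $C_\ell$ changes this law, in total variation, by at most
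$$\epsilon_\ell=\beta_\ell+8K\delta_M+2\mathbb P(\tau_1^\ell<g),$$
and $\operatorname{Av}\epsilon_\ell\to0$. By return invariance, the same bound holds at every index. Replacing the subcells at $i=K,K-1,\dots,-K$ in turn gives $\Delta_\ell\le(2K+1)\epsilon_\ell$. ∎

**Proof of Lemma III.5.** Put $\Lambda_\ell=\log_2(\tau_1^\ell-\tau_{-1}^\ell)$. It is nonnegative and nondecreasing in $\ell$. By (3.3) and Jensen's inequality, $\mathbb E\Lambda_\ell\le\ell+1$. Telescoping gives, for fixed $m$,
$$\operatorname{Av}\mathbb E(\Lambda_{\ell+m}-\Lambda_\ell)\le m+o(1).\tag{3.7}$$
We show that irregular arrivals would make the left side larger than this.

Take $m=u^2$, with $u$ a large integer. Let $V$ be uniform on $\{0,\dots,2^m-1\}$ and independent of the process. For $i\le m$, put $v_i=V\bmod2^i$ and
$$G_i=\tau^\ell_{2^i-v_i}-\tau^\ell_{-v_i}.$$
The index interval $[-v_i,2^i-v_i]$ is the left or the right half of the next one, each with probability $1/2$. Let $q_{\ell,i}=\tau^\ell_{2^i}/\tau^\ell_{2^{i+1}}$. By return invariance, $G_i/G_{i+1}$ has the law of $q_{\ell,i}$ in the first case and of $1-q_{\ell,i}$ in the second.

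For $0<q<1$,
$$\tfrac12\min\{-\log_2q,3\}+\tfrac12\min\{-\log_2(1-q),3\}\ge1+\tfrac12(1-2q)^2.$$
Indeed, on $[1/8,7/8]$ the left side equals $1-\frac12\log_2(1-(1-2q)^2)$, and elsewhere it is at least $3/2$. Hence $\zeta_i=\min\{\log_2(G_{i+1}/G_i),3\}\in[0,3]$ satisfies
$$\mathbb E\zeta_i\ge1+\tfrac12\mathbb E(1-2q_{\ell,i})^2.$$

Let $E_\ell$ be the event that $v_u\ne0$ and that no $Z_i^\ell$ with $0<|i|\le2^{m-u}$ lies in $C_{\ell+m}$. By Lemma III.4, $\operatorname{Av}\mathbb P(E_\ell^c)\le3\cdot2^{-u}+o(1)$. On $E_\ell$ we have $\Lambda_\ell\le\log_2G_u$ and $\Lambda_{\ell+m}\ge\log_2G_{m-u}$. Using monotonicity of $\Lambda_\ell$ off $E_\ell$, we obtain
$$\Lambda_{\ell+m}-\Lambda_\ell\ge\mathbf 1_{E_\ell}\sum_{i=u}^{m-u-1}\zeta_i.$$
Comparison with (3.7) yields
$$\frac12\sum_{i=u}^{m-u-1}\operatorname{Av}\mathbb E(1-2q_{\ell,i})^2\le2u+9m2^{-u}+o(1).$$
The sum has $u^2-2u$ terms. Choose $u$ so large that $2^u\ge b_0$ and that the smallest term is at most $\epsilon$ for all large $M$. Take $b=2^i$ for that term, and $b_1=2^m$. ∎

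**Proof of Lemma III.6.** Call an event *likely* if its failure probability, averaged over $\ell\le M$, is at most $\eta/20$ for large $M$. We use fewer than twenty likely events.

The constants are chosen in this order. First choose $h$ by Lemma III.3(b), with $A=1$ and $\epsilon=\eta^2/200$. Then choose a large integer $p$, and then a large $b_0$. Finally, take $b\in[b_0,b_1]$ from Lemma III.5, with a tolerance that is small in terms of $p$ and $\eta$. Put $K=pb$ and $K_1=pb_1$. Lemma III.4 is applied with $4K_1$ in place of $K$.

*(G1).* Consider the $8p$ durations $\tau^\ell_{(i+1)b}-\tau^\ell_{ib}$, for $-4p\le i<4p$. Apply Lemma III.5, return invariance and Markov's inequality to each adjacent pair. It is then likely that all these durations are within a factor $1+1/p$ of one another. In that case
$$|\tau_i^\ell-iT_\ell/K|\le5T_\ell/p\qquad(|i|\le4K).\tag{3.8}$$
This gives the count in (G1) with error $O(K/p)$, which is at most $\eta K$ for large $p$. The same argument applies at level $\ell-1$.

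*(G2).* By Lemma III.4 with $m=1$ and the law of large numbers, for large $b_0$ it is likely that $T_\ell=\tau_i^{\ell-1}$ with $|i-2K|\le K/p$. Then (3.8) at level $\ell-1$ gives $|T_\ell/T_{\ell-1}-2|\le6/p\le\eta$.

*(G3).* It is likely that $X_0$ is $(\ell,h,1)$-padded. By Lemma III.4, for large $b_0$ it is also likely that each of the index ranges $[1,K/5]$ and $[-K/5,-1]$ contains $k$ visits to $C_{\ell+h}$. Every $J$ in (G3) contains one of these ranges, so (G3) follows.

*(G4) for independent points.* Let $C$ and $Z_i'$ be as in Lemma III.4. Let $D_J'$ be the average in (G4), computed from the $Z_i'$.

Fix an $(\ell,h,1)$-padded point $x\in C$, and draw $2^\ell|J|-1$ independent points from $\mu$. With probability $1-o_K(1)$, at least $k$ of them lie in $C_{\ell+h}(x)$. In that case the points outside $C$ do not affect the score of $x$. Here $o_K(1)\to0$ as $K\to\infty$, uniformly in $\ell,x,J$.

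The number $\kappa$ of points in $C$ is binomial, with $\mathbb E|\kappa-(|J|-1)|\le\sqrt{|J|}+1$. By (2.1) for $\mu(\cdot\mid C)$, replacing $\kappa$ by $|J|-1$ changes the expected score by $o_K(1)$. Therefore
$$|\mathbb E(D_J'\mid C)|\le\mu(\text{not }(\ell,h,1)\text{-padded}\mid C)+o_K(1).$$
By Markov's inequality and the choice of $h$, it is likely that the first term is at most $\eta/10$.

By (2.2), replacing one point changes $D_J'$ by at most $(2k\gamma_D+2)/|J|$. McDiarmid's inequality [19] then gives
$$\mathbb P\big(|D_J'-\mathbb E(D_J'\mid C)|>\eta/10\ \big|\ C\big)\le2e^{-c'\eta^2K},$$
with $c'=c'(k,D)>0$. There are at most $K^2$ intervals $J$. So for large $b_0$ it is likely that $\max_J|D_J'|\le\eta/3$.

*(G4) for the trajectory.* Choose $A$ so large that distorting all distances by factors in $[1-2/A,1+2/A]$ changes the score by at most $\eta/6$. Choose $h'$ by Lemma III.3(b) for this $A$, with $\epsilon=\eta/(100K_1)$. Choose $m>h'$ with $K_1^22^{h'-m}\le\eta/100$, and put $\ell'=\ell+m-h'$.

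Each $Z_i'$ has law $\mu$. It is therefore likely that all the $Z_i'$, $|i|\le K$, are $(\ell',h',A)$-padded. It is also likely that they lie in distinct level-$\ell'$ cells. By Lemma III.4, we can couple them with the trajectory so that it is likely that $Z_i^\ell$ and $Z_i'$ share a level-$(\ell+m)$ cell for all $|i|\le K$. On these events,
$$|Z_i^\ell-Z_i'|\le|Z_i'-y|/A\qquad\text{for all }y\in\Omega\setminus C_{\ell'}(Z_i').$$

Corresponding pairwise distances thus agree within a factor $1\pm2/A$, so corresponding scores differ by at most $\eta/6$. Moreover, an independent sample of size at most $2^\ell K$ avoids $C_{\ell'}(Z_i')$ with probability at least $1-\eta/100$. Hence
$$|\psi(Z_i^\ell,2^\ell|J|)-\psi(Z_i',2^\ell|J|)|\le\eta/6+\eta/100.$$
Adding these errors to $\eta/3$ proves (G4). ∎

## IV. Chaotic Systems and a Counterexample

### A. Admissible Processes

An invariant measure is *hyperbolic* if none of its Lyapunov exponents is zero.

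**Theorem IV.1.** *The following processes are admissible.*

*(a) $X_t=\phi(f^tx)$, where $f$ is a $C^{1+\alpha}$ diffeomorphism of a compact Riemannian manifold $\mathcal M$, the point $x$ is drawn from an ergodic hyperbolic measure $\nu$ of positive entropy, and $\phi:\mathcal M\to\mathbb R^D$ is bi-Lipschitz onto its image.*

*(b) Any stationary process satisfying (A1) such that $\mathbb P(X_t=X_0)=0$ for all $t\ge1$, and $I(X_0;(X_t)_{t\le-g})<\infty$ for some $g\geq 1$.*

In (a), $\phi$ can be any $C^1$ embedding, including a delay-coordinate embedding. If in addition $\nu$ is absolutely continuous with respect to volume, Theorem III.2(b) applies with $d=\dim\mathcal M$.

**Proof.** For (b), take $Y^S=X$ and $g_S=g$. For (a), we use three published facts.

1. There are a countable partition $\mathcal P$ of finite entropy, a set $\Gamma$ of positive measure, and positive integers $a,n_0$, with the following property. For $x\in\Gamma$ and $n\ge n_0$, the atom of $\bigvee_{|t|\le an}f^{-t}\mathcal P$ containing $x$ lies in $B_{e^{-n}}(x)$. See [20, Section 4, (12)], which builds on [21].
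2. The pointwise dimension of $\nu$ exists and is constant almost everywhere [20, Main Theorem].
3. Let $t_r(x)$ be the first return time of $x$ to $B_r(x)$. Since $f$ is Lipschitz and $\nu$ is ergodic with positive entropy, $\liminf_{r\to0}\log t_r(x)/\log(1/r)>0$ almost everywhere [13, Lemmas 12, 14, 16]. This lower limit is at most the lower pointwise dimension [12].

Facts 2 and 3 give (A1).

Almost every orbit enters $\Gamma$, and $f^{-1}$ is Lipschitz. By Fact 1, for a.e. $x$ and all large $m$, the atom of $\bigvee_{|t|\le m}f^{-t}\mathcal P$ containing $x$ has diameter at most $e^{-m/(2a)}$.

Take $m=2aS$ and $g_S=2m+1$, and fix one point in each atom. Let $Y_t^S$ be the image under $\phi$ of the chosen point in the atom containing $f^tx$. The first part of (A2) follows.

Let $\omega_t$ be the element of $\mathcal P$ containing $f^tx$, and let $h_\omega$ be the entropy rate of $(\omega_t)$. Since $Y_t^S$ is a function of $\omega_{t-m},\dots,\omega_{t+m}$,
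$$I\big(Y_0^S;(Y_t^S)_{t\le-g_S}\big)\le H(\omega_{-m},\dots,\omega_m)-(2m+1)h_\omega=o(m).$$
This completes (A2).

Finally, $g_S=O(S)$. By Fact 3, the time needed to return within distance $2^{-\epsilon S}$ almost surely grows at least exponentially in $S$. This gives (A3). ∎

### B. The Restrictions Are Necessary

For independent uniform points in $[0,1]$, the ratio $R_1/R_2$ is asymptotically uniform and $2nR_1$ is asymptotically standard exponential.

**Theorem IV.2.** *There is a mixing, admissible Markov chain with uniform marginal on $[0,1]$ for which the distances $R_1,R_2$ of a uniformly chosen point of $\mathcal X_n$ behave as follows.*

*(a) Along a sequence $n_i\to\infty$, we have $\mathbb P(R_1/R_2\le2^{1-i})\ge e^{-1}-o(1)$.*

*(b) Along a set of sample sizes of upper logarithmic density one, $nR_1\xrightarrow{P}0$.*

Part (a) shows that Theorem III.2 fails without the exceptional set. Part (b) shows that (3.2) fails for the statistic $\min\{nR_1,1\}$.

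**Proof.** We specify the binary digits of $X_t$. *Block $i$* consists of the digits in positions $s_i+1,\dots,s_i+i$. At each time step it is resampled uniformly with probability $2^{-2is_i}$, and otherwise kept. All other digits are resampled at every step. All choices are independent, and we take the stationary version. It has uniform marginal and is mixing, being a product of mixing chains.

Choose $s_i\ge is_{i-1}+i$ inductively, starting from $s_0=0$. Let $r=i(i-1)/2$ be the number of digits in the earlier blocks. By the ergodic theorem, we can take $s_i$ so large that the following holds for every $n\ge2^{s_i}$: with probability at least $1-1/i$, each joint value of the earlier blocks occurs $(1\pm1/i)n2^{-r}$ times in $[1,n]$. For $n\le2^{is_i}$, block $i$ is constant on $[1,n]$ with probability tending to one.

Let $Y_t^S$ be the truncation of $X_t$ to $S$ digits, and let $g_S=1$. The information in (A2) is at most the number of block digits among the first $S$, which is $o(S)$. Also $X_1\ne X_0$ almost surely. So the chain is admissible.

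Condition on the block processes, on the two events above, and on the chosen point. The number of other points sharing its first $u$ digits is then binomial.

For (a), take $n_i=2^{s_i}$ and $u=s_i$. The binomial count converges in law to a Poisson variable of mean one. If it equals one, then the constancy of block $i$ gives $R_1\le2^{-s_i-i}$ and $R_2\ge2^{-s_i-1}$.

For (b), take $2^{s_i+i}\le n\le2^{is_i}$ and $u=\lceil\log_2n\rceil+\lfloor i/2\rfloor\le s_{i+1}$. The count has mean $(1+o(1))n2^{i-u}\to\infty$. So $nR_1\le2^{-\lfloor i/2\rfloor}$ with probability tending to one. These ranges of $n$ have upper logarithmic density one. ∎

## V. Discussion

**The Role of Scale Invariance:** By (3.5), each small region behaves as it would in an independent sample of size $\theta$. A statistic such as $nR_1^d$ compares distances with the nominal size $n$, and so detects $\theta/n$. A ratio needs no such normalization. It sees only a displacement along the axis $\log n$, and (3.6) shows that this displacement averages out.

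**The Need for Unpredictability:** Ergodicity and a smooth marginal are not enough. For an irrational rotation of the circle with arc-length distances, the three-gap theorem shows that $R_1/R_2$ takes a bounded number of values at each $n$. Its empirical law never approaches the universal one.

**Unbounded Scores:** Our results control bounded continuous functions of $L_{k,j}$, and hence its quantiles in the manifold case. We make no claim about its untrimmed mean, which is the form used in [1].

**Fractal Marginals:** Theorem III.1 reduces the logarithmic average along a trajectory to the corresponding problem for independent neighbors. It does not assert that, on a fractal, the common value is the one given by the manifold formula.

**Future Work:** The argument gives no rate of convergence. It would be useful to bound the size of the exceptional set in terms of the information in (A2). Flows sampled at a fixed time step have a zero Lyapunov exponent and are not covered by Theorem IV.1(a).

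## Appendix: Construction of the Cells

**Proof of Lemma III.3.** For each $x$ and Lebesgue-a.e. $z$, the sequence $2^s(x-z)\bmod1$ is equidistributed in the unit cube. By Borel–Cantelli, it also stays at distance more than $s^{-2}$ from the boundary for all large $s$. By Fubini, some $z$ has both properties for $\mu$-a.e. $x$. Translate so that $z=0$.

Let $Q_s(x)$ be the dyadic cube of side $2^{-s}$ containing $x$, and put $m_s=\mu(Q_s(x))$. Counting subcubes gives
$$\int\frac{m_s}{m_{s+i}}\,d\mu\le2^{Di}.\tag{A.1}$$
By (A.1), Borel–Cantelli and assumption (A1), for a.e. $x$ and all large $s$,
$$2^{-2Ds}\le m_s\le2^{-d_0s/2}.\tag{A.2}$$

Assign to each dyadic cube $Q$ of side at most one a half-open interval $\mathcal I(Q)$ of length $\mu(Q)$. Do this so that the unit cubes partition $[0,1)$ and the children of each cube partition its interval. Let $\pi(x)$ be the limit point of the intervals $\mathcal I(Q_s(x))$. Given $Q_s(x)=Q$, the point $\pi(x)$ is uniform on $\mathcal I(Q)$.

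Let $\Omega$ be the full-measure set on which $\pi(x)$ is interior to every $\mathcal I(Q_s(x))$. The level-$\ell$ cells are the preimages in $\Omega$ of the dyadic intervals of length $2^{-\ell}$. Two implications follow from the construction.

- **(F1)** If $m_s\le\delta2^{-\ell}$, and $\pi(x)$ is more than $\delta2^{-\ell}$ from the endpoints of its level-$\ell$ dyadic interval, then $\Omega\cap Q_s(x)\subset C_\ell(x)$.
- **(F2)** If $2^{-\ell}\le\delta m_s$, and $\pi(x)$ is more than $\delta m_s$ from the endpoints of $\mathcal I(Q_s(x))$, then $C_\ell(x)\subset Q_s(x)$.

For fixed $\ell$ and $s$, each endpoint condition fails with probability at most $2\delta$.

*Part (a).* Use (A.2). Apply (F1) with $s=\lceil4\ell/d_0\rceil$ and $\delta=2^{-\ell}$, recalling that $B_{s^{-2}2^{-s}}(x)\subset Q_s(x)$ for large $s$. Apply (F2) with $s=\lfloor\ell/(4D)\rfloor$ and $\delta=2^{-\ell/2}$. Both inclusions follow for a large enough $c$.

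*Part (b).* Fix a small $\delta>0$. Choose $i$ with $(A+1)\sqrt D\,2^{-i}<\delta$, and then $h$ with $2^{-h}\le\delta^32^{-D(i+1)}$. Call $s\geq 1$ *bad* for $x$ if any of the following holds:

- $x$ is within $\delta2^{-s}$ of the boundary of $Q_s(x)$;
- $m_{s+i}<\delta2^{-D(i+1)}m_{s-1}$;
- $\pi(x)$ is within $\delta m_{s+i}$ of an endpoint of $\mathcal I(Q_{s+i}(x))$.

By equidistribution, (A.1) and the uniformity of $\pi$, the Cesàro means of $\mu(s\text{ is bad})$ have upper limit at most $(2D+3)\delta$.

Let $s=s(\ell,x)$ be the least index with $m_s\le\delta2^{-\ell}$. By (A.2), $1\le s\le3\ell/d_0$ for a.e. $x$ and all large $\ell$. Suppose that $s$ is not bad and that the endpoint condition in (F1) holds. Since $m_{s-1}>\delta2^{-\ell}$, we have $\delta m_{s+i}\ge2^{-\ell-h}$. Then (F2) and (F1) give
$$C_{\ell+h}(x)\subset Q_{s+i}(x),\qquad\Omega\cap Q_s(x)\subset C_\ell(x).$$
By the choice of $i$, the point $x$ is $(\ell,h,A)$-padded.

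A given $s\geq 1$ equals $s(\ell,x)$ for at most $u_s=1+\log_2(m_{s-1}/m_s)$ levels $\ell$. By (A.1) and the inequality $(1+\log_2y)^2\le4y$ for $y\ge1$, we have $\int u_s^2\,d\mu\le2^{D+2}$. Summing over $s\le3M/d_0$ and applying Cauchy–Schwarz gives
$$\limsup_{M\to\infty}\operatorname{Av}\mu(\text{not }(\ell,h,A)\text{-padded})\le2\delta+\frac3{d_0}\sqrt{2^{D+2}(2D+3)\delta}.$$
This is less than $\epsilon$ for small $\delta$. ∎

## References

[1] E.-J. Ong, O. Bobrowski, G. Reinert, P. Skraba. A universal nearest-neighbor estimator for intrinsic dimensionality. arXiv:2603.10493, 2026.

[2] E. Facco, M. d'Errico, A. Rodriguez, A. Laio. Estimating the intrinsic dimension of datasets by a minimal neighborhood information. *Sci. Rep.* 7, 2017.

[3] E. Levina, P. Bickel. Maximum likelihood estimation of intrinsic dimension. *NIPS*, 2004.

[4] P. Grassberger, I. Procaccia. Characterization of strange attractors. *Phys. Rev. Lett.* 50, 1983.

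[5] R. Capelli. Derivation of the sample-size scaling of TWO-NN intrinsic-dimension estimates from molecular dynamics trajectories. arXiv:2609.04914, 2026.

[6] M. Penrose, J. Yukich. Limit theory for point processes in manifolds. *Ann. Appl. Probab.* 23, 2013.

[7] O. Bobrowski, P. Skraba. Universality in random persistent homology and scale-invariant functionals. arXiv:2406.05553, 2024.

[8] U. Lim, O. Bobrowski, P. Skraba. Universal topological statistics on triangulated singular spaces. arXiv:2607.27535, 2026.

[9] Y. Gao, Y. Hou, Z. Lin. Nearest-neighbor radii under dependent sampling. arXiv:2605.14343, 2026.

[10] M. Hirata, B. Saussol, S. Vaienti. Statistics of return times: a general framework and new applications. *Comm. Math. Phys.* 206, 1999.

[11] F. Pène, B. Saussol. Poisson law for some nonuniformly hyperbolic dynamical systems with polynomial rate of mixing. *Ergodic Theory Dynam. Systems* 36, 2016.

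[12] L. Barreira, B. Saussol. Hausdorff dimension of measures via Poincaré recurrence. *Comm. Math. Phys.* 219, 2001.

[13] B. Saussol. Recurrence rate in rapidly mixing dynamical systems. *Discrete Contin. Dyn. Syst.* 15, 2006. Numbering as in arXiv:math/0412211.

[14] T. Downarowicz, Y. Lacroix. The law of series. *Ergodic Theory Dynam. Systems* 31, 2011. arXiv:math/0601166.

[15] M. Hochman, P. Shmerkin. Local entropy averages and projections of fractal measures. *Ann. of Math.* 175, 2012.

[16] D. Ornstein, B. Weiss. Entropy and data compression schemes. *IEEE Trans. Inform. Theory* 39, 1993.

[17] C. Stone. Consistent nonparametric regression. *Ann. Statist.* 5, 1977.

[18] I. del Amo, G. Datseris, M. Holland. Limitations of the Generalized Pareto Distribution-based estimators for the local dimension. arXiv:2411.14297, 2024.

[19] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

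[20] L. Barreira, Y. Pesin, J. Schmeling. Dimension and product structure of hyperbolic measures. *Ann. of Math.* 149, 1999.

[21] F. Ledrappier, L.-S. Young. The metric entropy of diffeomorphisms, I and II. *Ann. of Math.* 122, 1985.
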